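# Semi-supervised learning of a Gaussian mixture saves at most a factor $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lelarge and Miolane computed the semi-supervised Bayes risk for a mixture of two Gaussians with a uniformly random center. They observed that it rarely improves much on both supervised and unsupervised learning. We determine how large the improvement can become when the center has arbitrary structure. Take any learner that uses $n$ labeled and $m$ unlabeled points. At every center, its risk is matched within $\varepsilon$ by the better of a supervised learner with $(1+\sqrt2)n+\ell$ labeled points and an unsupervised learner with $(1+\sqrt2)m+\ell$ unlabeled points. Here $\ell$ depends only on $\varepsilon$ and the noise level. The constant $1+\sqrt2$ is optimal at every noise level. We also find the optimal factor for the minimax risk over an arbitrary set of centers.

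## 1 Introduction

Semi-supervised learning (SSL) has two natural competitors. One discards the unlabeled points. The other clusters them and uses labels only to name the clusters. The benefit of processing both kinds of data jointly is what SSL gains over the better of these two.

Lelarge and Miolane [1] made this comparison for two Gaussian clusters centered at $\pm u$, with $u$ uniform on a high-dimensional sphere. They found a clear gain only in a narrow range of parameters. This could be a peculiarity of the uniform prior. When $u$ is sparse, or comes from a generative model, the labels might reveal a small part of $u$ from which the unlabeled points recover the rest. The combination could then be worth far more than either sample.

We show that structure does increase the gain, but only up to a universal limit. Our contributions are the following.

**Lower bound.** No semi-supervised learner saves more than a factor $1+\sqrt2$ of data over the better competitor. The statement involves no prior, is uniform in the dimension, and holds at all centers simultaneously.

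**Matching examples.** Every smaller factor is beaten by explicit sparse centers, with dimension proportional to the sample size as in [1]. For factors below $2$, SSL can come arbitrarily close to the oracle while both competitors stay at chance.

**Worst-case risk.** If a single competitor must handle a whole set of centers, the optimal factor depends on the target risk. We compute it exactly. It diverges as the target approaches $1/2$.

Section 2 states the results and Section 3 discusses earlier work. Section 4 explains the constant informally. Section 5 proves the theorems from auxiliary statements, all of which are proved in the supplementary material (Section 7). Section 6 concludes.

## 2 Model and main results

Fix $\sigma>0$ and write $s=1/\sigma^2$. Given a center $u\in\mathbb S^{D-1}$, the data are independent copies of
$$Y=Vu+\sigma Z,\qquad V\sim \mathrm{Unif}\{\pm1\},\quad Z\sim\mathcal N(0,\mathrm{Id}_D),$$
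with $V$ and $Z$ independent. A labeled point is a pair $(Y,V)$, and an unlabeled point is $Y$ alone.

A *learner* $\mathcal A$ is a possibly randomized map from a sample to a classifier $\hat v:\mathbb R^D\to\{\pm1\}$. Let $\mathrm{err}_u(\hat v)$ be the probability of misclassifying a fresh point. The risk of $\mathcal A$ is $R_{\mathcal A}(u)=\mathbb E_u\,\mathrm{err}_u(\hat v)$.

**Oracle risk.** For a unit vector $w$, the classifier $\operatorname{sign}\langle w,\cdot\rangle$ has error $1-\Phi(\langle w,u\rangle/\sigma)$. Set
$$\rho(q)=1-\Phi(\sqrt q/\sigma),\qquad q\in[0,1].$$
Then $\rho(1)$ is the risk when $u$ is known, and $\rho(0)=1/2$ is chance.

**Fully supervised case.** A supervised learner $\mathcal S$ receives only labeled points.

**Unsupervised case.** An unsupervised learner $\mathcal C$ receives only unlabeled points. It is judged up to a swap of the classes:
$$R_{\mathcal C}(u)=\mathbb E_u\min\{\mathrm{err}_u(\hat v),1-\mathrm{err}_u(\hat v)\}.$$

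**Main result.** Fix $a,b>0$. The competitors receive $1+a$ times as many labeled points and $1+b$ times as many unlabeled points, respectively.

A *proportional example* consists of:

- constants $\alpha>0$ and $\eta\in(0,1)$;
- finite sets $\Theta_N\subset\mathbb S^{D_N-1}$ with $N/D_N\to\alpha$;
- learners $\mathcal A_N$ that use $n=\lfloor\eta N\rfloor$ labeled and $m=N-n$ unlabeled points.

Its *competitors* are all sequences of supervised learners $\mathcal S_N$ with at most $(1+a)n+o(N)$ points, and of unsupervised learners $\mathcal C_N$ with at most $(1+b)m+o(N)$ points. They may depend on $\Theta_N$.

**Theorem 1.**

(i) *Suppose $ab\ge2$. For every $\varepsilon>0$ there is $\ell=\ell(\sigma,a,b,\varepsilon)$ with the following property. Let $D,n,m$ be arbitrary, and let $\mathcal A$ use $n$ labeled and $m$ unlabeled points. Then there are a supervised learner $\mathcal S$ with at most $(1+a)n+\ell$ points and an unsupervised learner $\mathcal C$ with at most $(1+b)m+\ell$ points such that*
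$$R_{\mathcal A}(u)\ \ge\ \min\{R_{\mathcal S}(u),R_{\mathcal C}(u)\}-\varepsilon\qquad\text{for every }u\in\mathbb S^{D-1}.$$

(ii) *Suppose $ab<2$. There are $\delta>0$ and a proportional example such that, for all competitors,*
$$R_{\mathcal A_N}(u)\ \le\ \min\{R_{\mathcal S_N}(u),R_{\mathcal C_N}(u)\}-\delta$$
*for a fraction $1-o(1)$ of the centers $u\in\Theta_N$. If $ab<1$, any $\delta<\frac12-\rho(1)$ can be achieved.*

The choice $a=b=\sqrt2$ gives the factor in the title. By Hoeffding's inequality, a further dimension-free number of labels suffices to choose among the output of $\mathcal S$, the output of $\mathcal C$ and its negation. So training separately and then validating matches any semi-supervised method, at the price of this factor.

In (ii), for any $ab<2$, the fraction $\eta$ can be taken arbitrarily small, with $\delta$ depending on it. The threshold is therefore unchanged if the unsupervised competitor gets $(1+b)(n+m)$ points, in line with the convention of [1].

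In Theorem 1, which competitor wins may depend on $u$. To compare worst-case risks, define
$$g(q)=\mathbb E\log\cosh\big(sq+\sqrt{sq}\,Z_0\big)-\frac{sq}2,\qquad \kappa(q)=\frac{g(1)-g(q)}{1-q}\Big/\frac{g(q)}q,$$
where $Z_0\sim\mathcal N(0,1)$.

**Theorem 2.** *Let $q\in(0,1)$.*

(i) *Suppose $ab>\kappa(q)$. For every $\varepsilon>0$ there is $\ell=\ell(\sigma,q,a,b,\varepsilon)$ such that the following holds for all $D,n,m$ and all $\Theta\subset\mathbb S^{D-1}$. Assume that some learner with $n$ labeled and $m$ unlabeled points has risk at most $\rho(q)$ on $\Theta$. Then there is a learner with risk at most $\rho(q)+\varepsilon$ on all of $\Theta$ that is either supervised with at most $(1+a)n+\ell$ points, or unsupervised with at most $(1+b)m+\ell$ points.*

(ii) *Suppose $ab<\kappa(q)$. There are $\delta>0$ and a proportional example in which, for large $N$, the worst-case risk on $\Theta_N$ is at most $\rho(q)$ for $\mathcal A_N$ and at least $\rho(q)+\delta$ for every competitor.*

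The optimal common factor is thus $1+\sqrt{\kappa(q)}$. We have $\kappa(q)\le1+1/q$, and $\kappa(q)\sim4\sigma^4g(1)/q$ as $q\to0$. Both facts follow from (1) below.

## 3 Related work

The relative value of labeled and unlabeled points was studied by Castelli and Cover [2]. The formula of [1] concerns the uniform prior, and was extended to uncertain labels in [3].

The closest earlier result is due to Țifrea, Yüce, Sanyal and Yang [4]. For centers ranging over the whole sphere, they prove that SSL cannot improve the minimax rates of both competitors, and that switching between the two is rate optimal. They leave the constant factors open. Theorem 1 gives the sharp constant, and it applies to every learner at every center, so it covers any structural assumption. It does not contain their rates, since we fix $\sigma$ and $\varepsilon$.

For sparse centers, Azar and Nadler [5] prove a Fano bound for exact support recovery from a mix of the two samples. They also show, under the low-degree conjecture, that efficient SSL can succeed where both efficient competitors fail. By Theorem 1, any saving beyond the factor $1+\sqrt2$ over separate training and validation must be computational.

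Our tools have the following origins.

- Variational formulas for non-product priors appear in [6, 7, 8], and Proposition 1 is a version suited to our setting. Its proof follows the Hamilton–Jacobi approach [9] and adaptive interpolation [10].
- Lemma 4 refines the second-moment computation in [1].
- Shrinking a posterior covariance by a Gaussian observation comes from stochastic localization [11].
- The passage from all priors to all centers is the game-theoretic form of boosting [12].
- The examples are sparse superposition codes [13] with several power levels. That layered codes have several phase transitions is known from [14].

## 4 Heuristic derivation of the main result

This section is motivation only. Put $x=sn/(2N)$ and $t=m/N$. For a sufficiently homogeneous prior, one expects the Bayes risk to be $\rho(q)$, where $q$ maximizes
$$xq+t\,g(q)-J(q).$$
The convex function $J$ depends only on the prior. The choice $J(q)=-(q+\log(1-q))/(2\alpha)$ gives the formula of [1].

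A supervised learner faces a concave objective. To reach the same $q$, it must replace the *marginal* value $tg'(q)$ of the unlabeled points. This takes $a=tg'(q)/x$.

An unsupervised learner has a convex reward, so its main danger is that the maximizer jumps to $0$. To prevent this, it must replace the *total* value $xq$ of the labels. This takes $b=xq/(tg(q))$.

The product of these two costs is $qg'(q)/g(q)$, whatever $J$, $x$ and $t$ are. We show in Section 7.1 that $g$ is $C^2$, strictly increasing and convex on $[0,1]$, with $g(0)=0$, and that
$$qg'(q)<2g(q)\quad(0<q\le1),\qquad g'(q)\sim s^2q/2\quad(q\to0).\tag{1}$$
So the product is less than $2$, and it tends to $2$ as $q\to0$.

A proof must deal with three difficulties. A general prior has no deterministic overlap $q$. Theorem 1 has no prior at all. And the functions $J$ that make the comparison tight must come from actual sets of centers.

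## 5 Proof of the main results

### 5.1 Pure priors

All priors below are finitely supported on a unit sphere. Let $U\sim\pi$, let $Y_1,Y_2,\dots$ be unlabeled points with center $U$, and let $G_\gamma=\gamma U+W_\gamma$ for an independent Brownian motion $W$ in $\mathbb R^D$. A sample of $n$ labeled points is equivalent to $G_{sn}$, through the sufficient statistic $s\sum_jV_jY_j$.

The likelihood ratio of $(G_\gamma,Y_1,\dots,Y_k)$ with respect to pure noise is
$$\mathcal Z^\pi(\gamma,k)=\int e^{\langle G_\gamma,w\rangle-\gamma/2}\prod_{j\le k}e^{-s/2}\cosh\big(s\langle Y_j,w\rangle\big)\,\pi(dw).$$

Consider priors $\pi_N$ in arbitrary dimensions, indexed by an infinite set of integers $N$. We call the sequence *pure*, with *profile* $\varphi$, if $\varphi$ is deterministic and
$$N^{-1}\log\mathcal Z^{\pi_N}(2Nx,\lfloor Nt\rfloor)\to\varphi(x,t)\quad\text{in }L^1,\qquad\text{for all }x,t\ge0.$$

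**Lemma 1.**

(a) *For any priors $\pi_N$ and any $p_N\to0$, there are a subsequence and sets $B_N$ with $\pi_N(B_N)\ge p_N$ such that $\pi_N(\cdot\mid B_N)$ is pure.*

(b) *If $\pi_N$ is pure and $\liminf\pi_N(B_N)>0$, then $\pi_N(\cdot\mid B_N)$ is pure with the same profile.*

For a pure sequence and $q\in[0,1]$, define
$$J(q)=\sup_{x\ge0}\{xq-\varphi(x,0)\},\qquad\Psi_{x,t}(q)=xq+tg(q)-J(q).$$

**Proposition 1.** *The function $J:[0,1]\to[0,\infty]$ is convex and lower semicontinuous, $J(0)=0$, and $\varphi(x,t)=\max_{q\in[0,1]}\Psi_{x,t}(q)$.*

Write $q^+(x,t)$ for the largest maximizer. Each maximizer $q$ gives a subgradient $(q,g(q))$ of the convex function $\varphi$. Hence, on any horizontal or vertical line, the maximizer is unique outside a countable set.

**Proposition 2.** *Let $\pi_N$ be pure. Consider samples of $n_N$ labeled and $m_N$ unlabeled points, with $(sn_N/(2N),\,m_N/N)\to(x,t)$.*

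(a) *The risks of any learners satisfy $R(U)\ge\rho(q^+(x,t))-o_{\mathbb P}(1)$. This includes unsupervised learners, with $x=0$.*

*Suppose now that $\Psi_{x,t}$ has a unique maximizer $q>0$.*

(b) *If $x>0$, the sample yields a unit vector $w$ with $\langle w,U\rangle\to\sqrt q$ in probability.*

(c) *If $n_N=0$, $t>0$ and $K_N\to\infty$, the sample yields a subspace $H$ of dimension at most $K_N$ whose orthogonal projector satisfies $\|P_HU\|^2\ge q-o_{\mathbb P}(1)$.*

**Lemma 2.** *Let $J_0$ be convex and piecewise linear on $[0,1]$, with $J_0(0)=0$ and positive slopes, and let $\xi>0$. There are $\alpha>0$ and sets $\Theta_N\subset\mathbb S^{D_N-1}$, with $N/D_N\to\alpha$, whose uniform measures are pure and satisfy $\sup|J-J_0|\le\xi$. Each $\Theta_N$ is an orbit of a group of coordinate permutations.*

These four statements are proved in Section 7.

### 5.2 The lower bounds

**Lemma 3.** *Let $q^*$ maximize $\Psi_{x,t}$, and let $0<q_0\le q^*$. Suppose that*
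$$0<\theta_1\le\frac{g(q^*)-g(p)}{q^*-p}\le\theta_2\qquad\text{for all }p\in[0,q_0).$$
*If $x'>x+t\theta_2$, every maximizer of $\Psi_{x',0}$ is at least $q_0$. If $t'>t+x/\theta_1$, so is every maximizer of $\Psi_{0,t'}$.*

*Proof.* Take $p<q_0$ and let $\theta$ be the displayed slope. Optimality of $q^*$ gives $J(q^*)-J(p)\le(x+t\theta)(q^*-p)$. The right side is strictly less than $x'(q^*-p)$. It is also strictly less than $t'\theta(q^*-p)=t'(g(q^*)-g(p))$. So $q^*$ strictly beats $p$ in both problems. ∎

**Proof of Theorem 1(i).** Assume $\varepsilon<1$. A *$K$-sketch* is a possibly randomized rule that returns a subspace $H$ of dimension at most $K$. It uses either $\lfloor(1+a)n\rfloor$ labeled points or $\lfloor(1+b)m\rfloor$ unlabeled points. Its loss is $r(u)=\mathbb E_u\,\rho(\|P_Hu\|^2)$.

*Step 1: a weak guarantee for every prior.* We claim that there is $K=K(\sigma,a,b,\varepsilon)$ such that, whenever $N=n+m\ge K$, for all $D$, $\mathcal A$ and $\pi$, some $K$-sketch satisfies
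$$\pi\{u:r(u)\le R_{\mathcal A}(u)+\varepsilon\}\ge1/K.\tag{2}$$

Suppose not. Then there is a sequence of counterexamples with $N\to\infty$ and $K=K_N\to\infty$. Pass to a subsequence on which $(sn/(2N),m/N)\to(x,t)\ne(0,0)$. By Lemma 1(a), we may also assume that $\pi_N(\cdot\mid B_N)$ is pure, where $\pi_N(B_N)\ge2/K_N$. Work under this conditional prior and put $q^*=q^+(x,t)$. By Proposition 2(a),
$$R_{\mathcal A}(U)\ge\rho(q^*)-o_{\mathbb P}(1).$$

It suffices to find $K_N$-sketches with
$$\|P_HU\|^2\ge q^*-o_{\mathbb P}(1).\tag{3}$$
Indeed, bounded convergence and Jensen's inequality then give $\mathbb E(r(U)-\rho(q^*))_+\to0$. The set in (2) then has $\pi_N$-measure at least $(2-o(1))/K_N$, a contradiction.

If $q^*=0$, then (3) is trivial. Otherwise, convexity of $g$ lets us apply Lemma 3 with $q_0=q^*$, $\theta_1=g(q^*)/q^*$ and $\theta_2=g'(q^*)$. We have
$$ax>t\theta_2\qquad\text{or}\qquad bt\theta_1>x.\tag{4}$$
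If both failed, we would get $t>0$ and $ab\,\theta_1\le\theta_2$, contradicting (1) and $ab\ge2$.

In the first case of (4), choose $x'\in(x+t\theta_2,(1+a)x)$ such that $\Psi_{x',0}$ has a unique maximizer. That maximizer is at least $q^*$. The line spanned by the vector of Proposition 2(b) is then a supervised sketch satisfying (3).

In the second case, choose $t'\in(t+x/\theta_1,(1+b)t)$ in the same way and use Proposition 2(c). This proves the claim.

From now on assume $n+m\ge K$. We can ensure this by giving $\mathcal A$ an additional $K$ labeled points that it ignores, which only increases $\ell$.

*Step 2: from every prior to every center.* Fix $D,n,m,\mathcal A$. The law of a finite sample is uniformly continuous in $u$ for the total variation distance. Hence $R_{\mathcal A}$ and the losses of all sketches form a uniformly equicontinuous family. Choose a finite net of the sphere such that each of these functions changes by at most $\varepsilon$ when $u$ is moved to its nearest net point.

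The sets in (2) have finitely many possible traces on the net, so the minimax theorem for finite games applies. It gives a distribution $\nu$ on finitely many $K$-sketches under which every net point lies in the set (2) with probability at least $1/K$. Therefore
$$\nu\{r(u)\le R_{\mathcal A}(u)+3\varepsilon\}\ge1/K\qquad\text{for all }u\in\mathbb S^{D-1}.$$

Draw $k=\lceil2K\log(1/\varepsilon)\rceil$ independent sketches from $\nu$. The learner $\mathcal S$ runs the supervised ones, all on the same sample, and takes the sum of their subspaces and a fixed line. The learner $\mathcal C$ does the same with the unsupervised ones.

Fix $u$. For one of the two types, the sketches of that type with $r(u)\le R_{\mathcal A}(u)+3\varepsilon$ have $\nu$-mass at least $1/(2K)$. One of them is drawn with probability at least $1-\varepsilon$, independently of the data. Enlarging a subspace can only decrease the loss. So one of the two learners holds a subspace $H$, of dimension at most $kK+1$, with
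$$\mathbb E_u\,\rho(\|P_Hu\|^2)\le R_{\mathcal A}(u)+4\varepsilon.$$

*Step 3: from a subspace to a classifier.* Each learner projects $\ell'$ fresh points onto its subspace $H$.

The learner $\mathcal S$ takes the average $\hat\mu$ of the vectors $V_jP_HY_j$ and sets $w=\hat\mu/\|\hat\mu\|$. Then
$$\langle w,u\rangle\ge\|P_Hu\|-2\|\hat\mu-P_Hu\|.$$
The learner $\mathcal C$ takes a top unit eigenvector $w\in H$ of the empirical second-moment matrix $\hat\Sigma$ of the vectors $P_HY_j$. Then
$$\langle w,u\rangle^2\ge\|P_Hu\|^2-2\big\|\hat\Sigma-\sigma^2P_H-P_Huu^{\mathsf T}P_H\big\|_{\rm op}.$$

Both error terms have mean square at most $C(\sigma,kK)/\ell'$, uniformly in $D$, $H$ and $u$. For $\ell'$ large enough, returning $\operatorname{sign}\langle w,\cdot\rangle$ therefore gives $\min\{R_{\mathcal S}(u),R_{\mathcal C}(u)\}\le R_{\mathcal A}(u)+5\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

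**Proof of Theorem 2(i).** Let $\theta_1=g(q)/q$ and $\theta_2=(g(1)-g(q))/(1-q)$. Since $ab>\kappa(q)$, we can choose $\tau\in(\theta_2/a,\,b\theta_1)$. Allow only supervised sketches if $sn/2\ge\tau m$, and only unsupervised sketches otherwise. Repeat the preceding proof with priors and nets inside $\Theta$, and with $\rho(q)$ in place of $R_{\mathcal A}(u)$ in (2).

In Step 1, pass to a subsequence on which the allowed type is constant. Proposition 2(a) and the hypothesis of the theorem force $q^*\ge q$. By convexity of $g$, Lemma 3 applies with $q_0=q$ and the present $\theta_1,\theta_2$.

In the supervised case $x\ge\tau t$, so the first inequality of (4) holds. In the unsupervised case $x\le\tau t$, so the second holds. We obtain (3), with $q$ in place of $q^*$, for a sketch of the allowed type. Steps 2 and 3 now produce a single learner. ∎

### 5.3 The examples

Take $x,t>0$ with $2x/s+t=1$, and set $\eta=1-t$. Any ratio $x/t$ can be realized in this way.

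Choose knots $0=p_0<\dots<p_r\le1$ and a small $\zeta\in(0,x)$. Let $J_0$ be the linear interpolation of $p\mapsto(x-\zeta)p+tg(p)$ at these knots. If $p_r<1$, continue it with a slope larger than $(1+a)x+(1+b)tg'(1)$. This function satisfies the assumptions of Lemma 2. Consider the conditions
$$\text{(S)}\quad\frac xt<\frac1a\cdot\frac{g(p_r)-g(p_{r-1})}{p_r-p_{r-1}},\qquad\qquad\text{(C)}\quad\frac xt>b\,\frac{g(p_r)}{p_r}.$$

Let $\Psi^0$ be $\Psi$ with $J_0$ in place of $J$. The three objectives below are convex between knots and strictly decreasing beyond $p_r$. For $\zeta$ small enough:

- $\Psi^0_{x,t}(p_i)=\zeta p_i$, so the only maximizer is $p_r$.
- Under (S), $\Psi^0_{(1+a)x,0}$ is strictly decreasing on $[p_{r-1},1]$, so all its maximizers are at most $p_{r-1}$.
- Under (C), $\Psi^0_{0,(1+b)t}(p_i)=btg(p_i)-(x-\zeta)p_i<0$ for $i\ge1$, because $g(p)/p$ is increasing. So the only maximizer is $0$.

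Apply Lemma 2 with $\xi$ small. At each of these three points, the maximizers of $\Psi$ are then as close as we wish to those of $\Psi^0$. Choose $x'$ slightly below $x$ such that $\Psi_{x',t}$ has a unique maximizer, which is then close to $p_r$.

Let $\mathcal A_N$ be the linear classifier given by Proposition 2(b) at $(x',t)$. Apply a uniformly random element of the permutation group of $\Theta_N$ to both its sample and the test point. This makes its risk constant on $\Theta_N$ without changing the average.

By Proposition 2, for any prescribed $\delta'>0$ we obtain a proportional example with the following properties.

- For large $N$, $\mathcal A_N$ has risk at most $\rho(p_r)+\delta'$ on all of $\Theta_N$. It leaves a positive fraction of the labeled points unused.
- Under (S), every supervised competitor has risk at least $\rho(p_{r-1})-\delta'$ on a fraction $1-o(1)$ of $\Theta_N$.
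- Under (C), every unsupervised competitor has risk at least $\frac12-\delta'$ on a fraction $1-o(1)$ of $\Theta_N$.

**Proof of Theorem 1(ii).** By (1) and $ab<2$, every small enough $p_2>0$ satisfies $g'(p_2)>ab\,g(p_2)/p_2$. Take the knots $0,p_1,p_2$ with $p_1$ close to $p_2$. Then some ratio $x/t$ satisfies both (S) and (C), and any $\delta<\rho(p_1)-\rho(p_2)$ is achieved. Since $x/t<g'(p_2)/a$, the fraction $\eta$ tends to $0$ with $p_2$.

If $ab<1$, both conditions can be met with the knots $0,1$. This achieves any $\delta<\frac12-\rho(1)$. ∎

**Proof of Theorem 2(ii).** Choose $0<q_1<q<q_2<1$ close enough to $q$ that some ratio $x/t$ satisfies
$$b\,\frac{g(q_2)}{q_2}<\frac xt<\frac1a\cdot\frac{g(1)-g(q_1)}{1-q_1}.$$
The knots $0,q_2$ satisfy (C), and the knots $0,q_1,1$ satisfy (S). Let $\Theta_N$ be the union of the two resulting sets, padded with zeros to a common dimension. Padding changes neither profile.

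Run both semi-supervised learners and choose between them with $\lceil\sqrt N\rceil$ unused labeled points. The risk is at most $\rho(q_2)+\delta'+o(1)$ on all of $\Theta_N$. Every competitor has worst-case risk at least $\rho(q_1)-\delta'$. Since $\rho(q_2)<\rho(q)<\rho(q_1)$, a small $\delta'$ gives the claim. ∎

## 6 Conclusion

For two symmetric Gaussian clusters, structure in the center can make SSL nearly as good as the oracle while both competitors remain at chance. So the small gaps in risk seen in [1] do not extend to general priors. Measured in sample size, however, the gain over separate training and validation is at most $1+\sqrt2$, and this constant is optimal.

The result is statistical. The competitors we construct need not be efficient, and the compactness argument gives no explicit value of $\ell$. It would be interesting to know whether $\ell$ can be taken polynomial in $1/\varepsilon$.

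## 7 Supplementary material

### 7.1 Gaussian channel

Let $\mathcal F_{\gamma,k}$ be generated by $(G_{\gamma'})_{\gamma'\le\gamma}$ and $Y_1,\dots,Y_k$. Write $\bar u$ and $\Gamma$ for the mean and covariance of $U$ given $\mathcal F_{\gamma,k}$, and set $Q=Q(\gamma,k)=\|\bar u\|^2\in[0,1]$. By Jensen's inequality,
$$Q(\gamma,k)\le\mathbb E[Q(\gamma',k')\mid\mathcal F_{\gamma,k}]\qquad(\gamma\le\gamma',\ k\le k').\tag{5}$$

For fixed $k$, the innovation $\widetilde W_\gamma=G_\gamma-\int_0^\gamma\bar u$ is a Brownian motion in the filtration $\mathcal F_{\cdot,k}$. Itô's formula gives the standard filtering identities
$$d\log\mathcal Z=\tfrac12Q\,d\gamma+\langle\bar u,d\widetilde W\rangle,\qquad d\bar u=\Gamma\,d\widetilde W.\tag{6}$$
In particular $\partial_\gamma\mathbb EQ=\mathbb E\|\Gamma\|_F^2$. Hence, in every dimension,
$$\int_0^\infty\mathbb E\|\Gamma(\gamma,k)\|_F^2\,d\gamma\le1.\tag{7}$$
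We will also use
$$\mathbb E(\langle\bar u,U\rangle-Q)^2=\mathbb E\langle\bar u,\Gamma\bar u\rangle\le\mathbb E\|\Gamma\|_F.\tag{8}$$

**Proof of (1).** Apply (6) with $D=1$, $k=0$ and $U$ uniform on $\{\pm1\}$. With $X_\gamma=\gamma+\sqrt\gamma Z_0$, we get
$$g'(q)=\tfrac s2h(sq),\qquad h(\gamma)=\mathbb E\tanh^2X_\gamma,\qquad h'(\gamma)=\mathbb E\cosh^{-4}X_\gamma.$$
So $h(0)=0$, $h'(0)=1$ and $h'>0$.

Concavity of $h$ is known [15]. To check that it is strict, fix $c>0$ and put $r=\sqrt\gamma$. Then $\mathbb P(|X_\gamma|\le c)=\Phi(c/r-r)-\Phi(-c/r-r)$. Its derivative in $r$ is
$$-\frac c{r^2}\big[\Phi'(c/r-r)+\Phi'(c/r+r)\big]-\big[\Phi'(c/r-r)-\Phi'(c/r+r)\big]<0.$$
Thus $h'$ is strictly decreasing. It follows that $g'(p)>pg'(q)/q$ for $0<p<q$. Integrating in $p$ gives (1). ∎

The next lemma says that, for one new point, a posterior with small covariance acts like its mean. Note that $g(\|w\|^2)$ is the Kullback–Leibler divergence of $Vw+\sigma Z$ from $\sigma Z$.

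**Lemma 4.** *Let $U$ be a random unit vector with mean $\bar u$ and covariance $\Gamma$, and let $Y=VU+\sigma Z$. Then*
$$\big|\mathrm{KL}(Y\,\|\,\sigma Z)-g(\|\bar u\|^2)\big|+\Big|\inf_{\hat v}\mathbb P(\hat v(Y)\ne V)-\rho(\|\bar u\|^2)\Big|\le C_\sigma\|\Gamma\|_F^{1/2}.$$

*Proof.* Put $Q=\|\bar u\|^2$. In $L^2(\mathcal N(0,\sigma^2\mathrm{Id}))$, consider
$$L(y)=\mathbb E\,e^{s\langle y,U\rangle-s/2},\qquad L_0(y)=e^{s\langle y,\bar u\rangle-sQ/2}.$$
Let $U'$ be an independent copy of $U$. Then $\|L\|_2^2=\mathbb Ee^{s\langle U,U'\rangle}$ and $\|L_0\|_2^2=e^{sQ}$. Also $\langle L,L_0\rangle=\mathbb Ee^{s\langle U,\bar u\rangle}\ge e^{sQ}$.

The variable $\langle U,U'\rangle$ has mean $Q$ and variance $\|\Gamma\|_F^2+2\langle\bar u,\Gamma\bar u\rangle\le3\|\Gamma\|_F$. Taylor's formula therefore gives
$$\|L-L_0\|_2^2\le\mathbb Ee^{s\langle U,U'\rangle}-e^{sQ}\le\tfrac32s^2e^s\|\Gamma\|_F.$$

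The Bayes error is the Gaussian mean of $\frac12\min\{L(y),L(-y)\}$. Replacing $L$ by $L_0$ gives $\rho(Q)$ and changes the value by at most $\|L-L_0\|_2$.

The divergence is the Gaussian mean of $L^e\log L^e$, where $L^e$ is the even part of $L$. Replacing $L$ by $L_0$ gives $g(Q)$. Both even parts are at least $e^{-s/2}$ and have norm at most $e^{s/2}$. For $z,z'\ge e^{-s/2}$,
$$|z\log z-z'\log z'|\le|z-z'|\,(1+s/2+z+z').$$
The Cauchy–Schwarz inequality finishes the proof. ∎

Let $\Delta(\gamma,k)=\mathbb E\log\mathcal Z(\gamma,k+1)-\mathbb E\log\mathcal Z(\gamma,k)$. This is the expected divergence from $\sigma Z$ of the law of a fresh unlabeled point given $\mathcal F_{\gamma,k}$. By convexity of the divergence, $\Delta$ lies in $[0,g(1)]$ and is nondecreasing in both arguments. Lemma 4, applied to the posterior, gives
$$|\Delta-\mathbb Eg(Q)|\le C_\sigma\big(\mathbb E\|\Gamma\|_F^2\big)^{1/4}.\tag{9}$$

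### 7.2 Convergence of the mutual information

Throughout this section $\pi_N$ is pure. The mutual information between $U$ and $\mathcal F_{\gamma,k}$ equals $\gamma/2+kg(1)-\mathbb E\log\mathcal Z(\gamma,k)$, so the profile describes its limit. We have $\varphi(0,0)=0$. By (6) and the bounds on $\Delta$, the profile is Lipschitz and nondecreasing in each variable.

**Lemma 5.** *The profile is convex in $x$, with slopes in $[0,1]$. If $(\gamma_N/(2N),k_N/N)\to(x,t)$, then*
$$Q(\gamma_N,k_N)\le\partial_x^+\varphi(x,t)+o_{\mathbb P}(1).$$
*If moreover $x>0$ and $\partial_x\varphi(x,t)$ exists, then $Q(\gamma_N,k_N)\to\partial_x\varphi(x,t)$ in $L^1$.*

*Proof.* The stochastic integral in (6) has variance $O(N)$ over an interval of length $O(N)$. Purity therefore gives
$$\int_{x_1}^{x_2}Q(2Ny,\lfloor Nt\rfloor)\,dy\to\varphi(x_2,t)-\varphi(x_1,t)\quad\text{in }L^1.\tag{10}$$
Since $\mathbb EQ\in[0,1]$ is nondecreasing in $\gamma$, the first claim follows.

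Fix $\delta,\delta'>0$. By (5), for large $N$,
$$Q(\gamma_N,k_N)\le\mathbb E\Big[\frac1\delta\int_{x+\delta'}^{x+\delta'+\delta}Q\big(2Ny,\lfloor N(t+\delta')\rfloor\big)\,dy\ \Big|\ \mathcal F_{\gamma_N,k_N}\Big].$$
By (10), the right side converges in $L^1$ to a difference quotient of $\varphi$. Letting $\delta'\to0$ and then $\delta\to0$ gives the upper bound.

If $x>0$, compare expectations with the average over $[x-\delta'-\delta,x-\delta']$ at $(t-\delta')_+$. This gives $\liminf\mathbb EQ(\gamma_N,k_N)\ge\partial_x^-\varphi(x,t)$. When the one-sided derivatives agree, the two bounds imply convergence in $L^1$. ∎

**Proof of Proposition 1.** The properties of $J$ follow from its definition and from $\varphi(x,0)\ge\varphi(0,0)=0$.

For any rectangle,
$$\int_{x_1}^{x_2}[\varphi(x,t_2)-\varphi(x,t_1)]\,dx=\lim_N\int_{t_1}^{t_2}\!\!\int_{x_1}^{x_2}\Delta(2Nx,\lfloor Nt\rfloor)\,dx\,dt.$$
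By (7) and (9), replacing $\Delta$ by $\mathbb Eg(Q)$ costs $O(N^{-1/4})$. By Lemma 5, $\mathbb Eg(Q)\to g(\partial_x\varphi)$ almost everywhere. Hence
$$\partial_t\varphi=g(\partial_x\varphi)\quad\text{almost everywhere}.$$

Let $\varphi_\delta$ be the average of the translates $\varphi(\cdot+\delta z)$, where $z$ has a smooth density supported in $(0,1)^2$. It is smooth and convex in $x$, with slopes in $[0,1]$. As $\delta\to0$, we have $\varphi_\delta\to\varphi$ uniformly, and $e_\delta=\partial_t\varphi_\delta-g(\partial_x\varphi_\delta)\to0$ in $L^1$ on bounded sets.

Fix $t$. Let $p(y,\tau)\in[0,1]$ be smooth and nondecreasing in $y$. Solve $y'(\tau)=g'(p(y(\tau),\tau))$ on $[0,t]$ with $y(0)=x$, and write $r(\tau)=\partial_x\varphi_\delta(y(\tau),t-\tau)$. Differentiating $\varphi_\delta(y(\tau),t-\tau)$ in $\tau$ gives
$$\varphi(x,t)=\varphi(y(t),0)+\int_0^t\big[g(r)-rg'(p)\big]\,d\tau+\mathcal E_\delta(x),\tag{11}$$
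where
$$|\mathcal E_\delta(x)|\le2\|\varphi_\delta-\varphi\|_\infty+\int_0^t|e_\delta(y(\tau),t-\tau)|\,d\tau.$$
The velocity is bounded and nondecreasing in $y$, so $\partial y(\tau)/\partial x\ge1$. A change of variables then shows that $\mathcal E_\delta\to0$ in $L^1$ on bounded intervals, uniformly in the choice of $p$.

*Lower bound.* Take $p$ constant, so that $y(t)=x+tg'(p)$. Convexity gives $g(r)-rg'(p)\ge g(p)-pg'(p)$, and the definition of $J$ gives $\varphi(y(t),0)\ge py(t)-J(p)$. Thus (11) yields $\varphi(x,t)\ge\Psi_{x,t}(p)+\mathcal E_\delta(x)$.

*Upper bound.* Take $p(y,\tau)=\partial_x\varphi_\delta(y,t-\tau)$, so that $p=r$ along the path. Let $p_0=\partial_x^+\varphi(y(t),0)$. Then $\varphi(y(t),0)=p_0y(t)-J(p_0)$, and (11) becomes
$$\varphi(x,t)-\mathcal E_\delta(x)=p_0x-J(p_0)+\int_0^t\big[g(r)+(p_0-r)g'(r)\big]\,d\tau\le\Psi_{x,t}(p_0)\le\max_q\Psi_{x,t}(q).$$

Letting $\delta\to0$ proves both bounds for almost every $x$, and continuity extends them to every $x$. ∎

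By the envelope theorem, $\partial_x^+\varphi(x,t)=q^+(x,t)$. If the maximizer $q$ is unique, then $\partial_x\varphi=q$ when $x>0$, and $\partial_t\varphi=g(q)$ when $t>0$.

**Proof of Proposition 2.**

(a) By (7), there is $\gamma_N\in[sn_N,sn_N+\sqrt N]$ with $\mathbb E\|\Gamma(\gamma_N,m_N)\|_F^2\le N^{-1/2}$. The average risk of any learner is at least the Bayes risk given $\mathcal F_{\gamma_N,m_N}$. By Lemmas 4 and 5, this Bayes risk equals
$$\mathbb E\rho(Q)+o(1)\ge\rho(q^+(x,t))-o(1).$$

Suppose that, for some $\varepsilon>0$, the sets $\{u:R(u)<\rho(q^+(x,t))-\varepsilon\}$ had measure bounded away from $0$ along a subsequence. By Lemma 1(b), conditioning on them would give a pure sequence with the same profile, contradicting the bound just proved.

For an unsupervised learner, use $\lceil\sqrt N\rceil$ labeled points to choose between $\hat v$ and $-\hat v$. By Hoeffding's inequality, the ordinary risk of the resulting learner is at most $R_{\mathcal C}(u)+o(1)$, uniformly in $u$. We still have $x=0$, so the previous case applies.

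(b) Choose $\gamma_N\in[sn_N-\sqrt N,sn_N]$ with $\mathbb E\|\Gamma(\gamma_N,m_N)\|_F^2\le N^{-1/2}$. The learner simulates $G_{\gamma_N}$ from $G_{sn_N}$ with a Brownian bridge and computes $\bar u$. By Lemma 5 and (8), both $\|\bar u\|^2$ and $\langle\bar u,U\rangle$ tend to $q$ in probability. Take $w=\bar u/\|\bar u\|$, or any unit vector if $\bar u=0$.

(c) Let $\Sigma=\mathbb E[UU^{\mathsf T}\mid Y_1,\dots,Y_{m_N}]$. Let $H$ be spanned by its top $K_N$ eigenvectors, or be the whole space if $D\le K_N$. Put $P=\mathrm{Id}-P_H$. Since $\operatorname{tr}\Sigma=1$, we have $\|P\Sigma P\|_F^2\le1/K_N$.

We introduce a weak Gaussian observation, used only in the analysis. Let $T_N=\min\{\sqrt N,\frac14\log K_N\}$. By (7), there is $\gamma_N\le T_N$ with $\mathbb E\|\Gamma(\gamma_N,m_N)\|_F^2\le1/T_N\to0$. Let $\bar u$ and $Q$ refer to $\mathcal F_{\gamma_N,m_N}$.

By (9) and the monotonicity of $\Delta$, for small $\delta>0$,
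$$\liminf\mathbb Eg(Q)=\liminf\Delta(\gamma_N,m_N)\ge\frac{\varphi(0,t-\delta)-\varphi(0,t-2\delta)}\delta.$$
The right side tends to $g(q)$ as $\delta\to0$. On the other hand, Lemma 5 gives $Q\le q+o_{\mathbb P}(1)$. Since $g$ is strictly increasing, $Q\to q$ in probability. By (8), $\langle\bar u,U\rangle\to q$ as well.

It remains to show that $\bar u$ nearly lies in $H$. Condition on the unlabeled points and let $\mu$ be the resulting posterior. Let $\mathbb E_0$ denote expectation over $G\sim\mathcal N(0,\gamma_N\mathrm{Id})$. A change of measure cancels the denominator in Bayes' formula for $\bar u$. Two applications of Cauchy–Schwarz then give
$$\begin{aligned}\mathbb E\big[\|P\bar u\|\ \big|\ Y_1,\dots,Y_{m_N}\big]&=\mathbb E_0\Big\|\int Pw\,e^{\langle G,w\rangle-\gamma_N/2}\mu(dw)\Big\|\\&\le\Big(\iint\langle Pw,Pw'\rangle e^{\gamma_N\langle w,w'\rangle}\mu(dw)\mu(dw')\Big)^{1/2}\\&\le\big(e^{T_N}\|P\Sigma P\|_F\big)^{1/2}\le K_N^{-1/8}.\end{aligned}$$
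Finally, $\langle\bar u,U\rangle\le\sqrt Q\,\|P_HU\|+\|P\bar u\|$. Hence $\|P_HU\|\ge\sqrt q-o_{\mathbb P}(1)$. ∎

### 7.3 Technical lemmas

**Proof of Lemma 1.** We use three facts.

*Conditioning has a small cost.* Let $\pi_B=\pi(\cdot\mid B)$ and $X=\log\mathcal Z^\pi-\log\mathcal Z^{\pi_B}$. Then $X\ge\log\pi(B)$. When $U\sim\pi_B$, we have $\mathbb Ee^X=1$, so $\mathbb EX\le0$. Therefore
$$\mathbb E|X|\le2\log(1/\pi(B)).\tag{12}$$

*The log-likelihood concentrates at a fixed center.* Given $U=u$, and because $\cosh$ is even, $\log\mathcal Z^\pi(\gamma,k)$ is a function of the standard Gaussian vectors $W_\gamma/\sqrt\gamma$ and $V_jZ_j$. Its squared gradient is at most $\gamma+sk$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}_u\log\mathcal Z^\pi(\gamma,k)\le\gamma+sk.\tag{13}$$

*Its mean is Lipschitz.* Increasing $\gamma$ by $\delta$ multiplies $\mathcal Z^\pi$ by the posterior average over $w$ of
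$$\exp\big(\delta\langle u,w\rangle+\langle W_{\gamma+\delta}-W_\gamma,w\rangle-\delta/2\big).$$
By Jensen's inequality, the expected logarithm of this factor lies in $[-3\delta/2,\delta]$. Increasing $k$ by one multiplies $\mathcal Z^\pi$ by a factor that is at least $e^{-s/2}$ and has mean at most $\cosh s$.

Consequently the functions
$$f_{N,u}(x,t)=N^{-1}\mathbb E_u\log\mathcal Z^{\pi_N}(2Nx,Nt),$$
interpolated linearly in $t$, vanish at the origin and share a Lipschitz constant that depends only on $\sigma$. Such functions form a compact metric space under locally uniform convergence.

(a) Along a subsequence, the law of $f_{N,U}$ converges weakly. Let $\varphi$ belong to the support of the limit. For each open ball around $\varphi$, the probability that $f_{N,U}$ lies in it has a positive lower limit. We can therefore choose radii $r_N\to0$ so slowly that
$$B_N=\{u:\operatorname{dist}(f_{N,u},\varphi)<r_N\}$$
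has measure at least $\max\{p_N,1/N\}$ for large $N$.

By (13), $N^{-1}\log\mathcal Z^{\pi_N}(2Nx,\lfloor Nt\rfloor)\to\varphi(x,t)$ in $L^1$ when $U\sim\pi_N(\cdot\mid B_N)$. By (12), the same holds with the conditional prior inside $\mathcal Z$.

(b) Convergence in $L^1$ survives conditioning on events whose probability is bounded away from $0$. Now apply (12). ∎

**Proof of Lemma 2.** First let $U$ be uniform on the $M$ standard basis vectors of $\mathbb R^M$, and set $F_M(\gamma)=\mathbb E\log\mathcal Z(\gamma,0)$. By (6), $F_M$ has slopes in $[0,\frac12]$. The mutual information $\gamma/2-F_M(\gamma)$ is at most $\log M$. Hence, for all $\gamma\ge0$,
$$0\le F_M(\gamma)-(\gamma/2-\log M)_+\le F_M(2\log M).$$

At $\gamma=2\log M$, the term $w=U$ in $\mathcal Z$ equals $e^{\sqrt\gamma Z_0}$. The other terms are independent of it and have total mean at most $1$. By Jensen's inequality,
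$$F_M(2\log M)\le\mathbb E\log\big(1+e^{\sqrt\gamma Z_0}\big)\le\log2+\sqrt{2\log M}.$$

Let the linear pieces of $J_0$ have lengths $\omega_i$ and slopes $c_i$. For each $i$, take $L_i=\lceil c_i\omega_iN/\log M\rceil$ blocks of $M$ coordinates. Let $\Theta_N$ consist of the vectors with exactly one nonzero entry in each block, equal to $\sqrt{\omega_i/L_i}$ in the blocks of type $i$. These are unit vectors, and they form one orbit under permutations within blocks. For fixed $M$, the dimension $D_N=M\sum_iL_i$ is asymptotically proportional to $N$.

Under the uniform prior the blocks are independent. Therefore
$$N^{-1}\mathbb E\log\mathcal Z(2Nx,0)=\sum_i\frac{L_i}NF_M\Big(\frac{2Nx\omega_i}{L_i}\Big)\longrightarrow\sum_i\frac{c_i\omega_i}{\log M}F_M\Big(\frac{2x\log M}{c_i}\Big).\tag{14}$$

By symmetry, $f_{N,u}$ does not depend on $u\in\Theta_N$. Compactness and (13) then show that every subsequence has a pure subsequence. By (14) and Proposition 1, all these subsequences have the same profile. So the whole sequence is pure.

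Finally, the limit in (14) differs from
$$\sum_i\omega_i(x-c_i)_+=\max_{q\in[0,1]}\{xq-J_0(q)\}$$
by $O(1/\sqrt{\log M})$, uniformly in $x\ge0$. Legendre duality gives $\sup|J-J_0|=O(1/\sqrt{\log M})$, which is at most $\xi$ for a large enough fixed $M$. ∎
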